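# The Judge as the Gold Standard: How Many Queries Make a Distilled Filter as Good as Its Teacher?

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled data filter is trained on the decisions of an expensive teacher, but it is ultimately assessed by a judge, such as a human rater, whose labels it never sees. We ask how many queries make the student as accurate as an *arbitrary* teacher for an unknown judge from a class $\mathcal H$. For every nontrivial class containing the two constant filters, we determine the minimax expected accuracy deficit after $T$ random queries up to a factor $O(\log^3T)$. The rate is governed by the $\gamma$-VC dimension from boosting. For halfspaces in $\mathbb R^d$, $d\ge2$, it is $\Theta_d(T^{-1/2-1/(2d)})$. For VC dimension at most $d$, deficit $\varepsilon$ is reached with probability $1-\delta$ from $O(d\,\varepsilon^{-2d/(d+1)}+\varepsilon^{-2}\log(1/\delta))$ queries, so the dimension drops out of the leading term. The best earlier bounds we know are $\tilde O(d/\varepsilon^4)$, and $O(d/\varepsilon^2)$ for a known data distribution. Finally, for infinite classes, active querying gives exponential savings exactly when the judges are monotone in a common order of finite width. Otherwise it cannot improve the polynomial exponent.

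## 1 Introduction

Large language models are good at deciding which text belongs in a training corpus, and too expensive to run on all of it. The SIEVE system of Zhang et al. (2024) therefore asks GPT-4o about a small number of snippets and distills the answers into a lightweight classifier. On two of its five filters, this student agrees with GPT-4o less often than GPT-4o agrees with itself. The authors then showed human raters the snippets on which student and teacher disagree. The raters sided with the student 54% and 53% of the time, although no human label was used in training.

This experiment suggests a question. *How many teacher queries guarantee that the student does not lose such a comparison, whatever mistakes the teacher makes?*

Maximizing agreement with the teacher gives no such guarantee. Suppose the teacher passes each snippet of some kind with probability 0.6, and the judge rejects them all. The classifier that agrees most with the teacher passes all of them, and loses every disagreement there. Blanc (2026) recently showed that randomized classifiers avoid this problem. For judges from a class of VC dimension $d$, his learners come within $\varepsilon$ of the teacher's accuracy using $\tilde O(d/\varepsilon^4)$ labels, or $O(d/\varepsilon^2)$ if the snippet distribution is known. One might expect $d/\varepsilon^2$, the cost of ordinary agnostic learning, to be the right answer.

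In this paper we show that fewer queries suffice, and we identify the quantity that sets their number. It is the largest margin $\gamma_k$ with which weighted votes of judges can shatter $k$ snippets. The optimal expected deficit after $T$ random queries is $\max_{k\le T}k\gamma_k/T$, up to logarithmic factors. The margin is bounded by combinatorial discrepancy, so every VC class has a rate polynomially faster than $T^{-1/2}$. Our algorithm needs no knowledge of the distribution and no extra unlabeled data. Its high-probability bound adds only a dimension-free term.

We also determine when active distillation pays. If the judges are increasing thresholds of a known score, the deficit can be made exponentially small in the number of queries. If decreasing thresholds are allowed as well, no algorithm beats order $1/T$. Both facts are instances of a general dichotomy.

## 2 Distillation for an Unseen Judge

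**The Three Parties.** Snippets $X\in\mathcal X$ follow a distribution $P_X$. We take $P_X$ to have finite support, as a corpus does. This avoids measurability questions, and no bound depends on the size of the support. Decisions are $+1$ (pass) and $-1$ (fail).

- The *teacher* answers a query at $x$ with $Y=+1$ with probability $\eta(x)$, independently across calls. The function $\eta$ is arbitrary.
- The *judge* is a fixed unknown member $h$ of a known class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. It is never queried.
- The *student* is a function $g:\mathcal X\to[-1,1]$. It passes $x$ with probability $(1+g(x))/2$.

Throughout, $\mathcal H$ contains the constants $\pm\mathbf 1$ and at least one other function. Upper bounds for other classes follow by enlarging them. We write $\mathcal K$ for the convex hull of $\mathcal H$. It contains $0$, and its restriction to finitely many snippets is a polytope.

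### 2.1 A Minimax Framework

The *deficit* of the student is its error minus the teacher's error, both measured against the judge:

$$D(g,h)=\tfrac12\,\mathbb E\big[(Y-g(X))\,h(X)\big].$$

The same formula defines $D(g,f)$ for $f\in\mathcal K$. If student and teacher disagree with probability $\rho>0$, the judge sides with the student on a fraction $\frac12-\frac{D(g,h)}{2\rho}$ of the disagreements. This is the statistic in SIEVE's human study.

A *random* distiller sees $T$ i.i.d. pairs $(X,Y)$ and nothing else. An *active* distiller knows $P_X$ and makes at most $T$ adaptive queries in its support, with repeats allowed. For each type, define

$$R(T)=\inf_{\text{distiller}}\ \sup_{P_X,\ \eta,\ h\in\mathcal H}\ \mathbb E\,D(g,h).$$

The two values satisfy $R_{\rm act}(T)\le R_{\rm rand}(T)$.

## 3 Distillation Algorithm

The student must match the teacher's correlation with each possible judge. Sample correlations are unbiased estimates of these targets. The difficulty is that there may be no $[-1,1]$-valued student that attains all the estimates at once. The shortfall can be of order $T^{-1/2}$, and it does not cancel in expectation.

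We therefore use different unbiased estimates, which are much closer to attainable. For an index set $S$, values $a_i\in[-1,1]$ and a vote $f\in\mathcal K$, define the *slack*

$$L_S(a,f)=\sum_{i\in S}\big(|f(x_i)|-a_if(x_i)\big)\ \ge0 .$$

It is the amount by which $a$ could still increase its correlation with $f$. The algorithm has two steps.

1. Find a *pilot* whose slack is, for every vote, at most roughly a constant multiple of the teacher's.
2. Measure the pilot's error on a second block of labels, and move the pilot by that amount on a third block.

> **Algorithm 1: Pilot and Correct**
>
> **Input:** labeled snippets $(x_1,y_1),\dots,(x_T,y_T)$, where $T\ge4$.
>
> For each integer $t\in(T/2,T]$, define $g_t(x)$ from the first $t-1$ examples as follows.
>
> 1. Give the snippet $x$ the index $t$, and let $m=\lfloor t/3\rfloor$. Draw disjoint sets $A,B,C\subseteq[t]$ of size $m$, uniformly subject to $t\in C$.
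> 2. **Pilot.** Choose $p\in[-1,1]^{B\cup C}$ minimizing
> $$\max_{f\in\mathcal K}\ \big[L_{B\cup C}(p,f)-3L_A(y,f)\big].$$
> 3. **Correct.** Choose $q\in[-1,1]^C$ minimizing
> $$\max_{f\in\mathcal K}\ \Big[\sum_{i\in B}(y_i-p_i)f(x_i)-\sum_{i\in C}(q_i-p_i)f(x_i)\Big].$$
> 4. Let $g_t(x)$ be the expectation of $q_t$ over $(A,B,C)$.
>
> **Return:** the average $g$ of the functions $g_t$.

Both objectives are convex and continuous. In each we take the unique minimizer of least Euclidean norm, so the result does not depend on how the examples are numbered. No label in $C$ is used.

## 4 Theoretical Analysis

We first define the complexity measure, then give the upper bound and the lower bounds.

**Definition 4.1 (Shattering Margin).** For $k\ge1$, let

$$\gamma_k=\max_{x_1,\dots,x_k\in\mathcal X}\ \min_{s\in\{\pm1\}^k}\ \max_{f\in\mathcal K}\ \min_{i\le k}\ s_if(x_i).$$

Then $1=\gamma_1\ge\gamma_2\ge\dots\ge0$. Put

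$$\Gamma(T)=\max_{k\le T}k\gamma_k,\qquad \Phi(T)=\sum_{k=1}^T\gamma_k\ln^2\frac{eT}{k}.$$

The function $\Phi$ is nondecreasing, and $\Phi(T)\le\Gamma(T)\ln^3(eT)$. For $\gamma>0$, the minimax theorem shows that $\gamma_k\ge\gamma$ exactly when the $\gamma$-VC dimension of Alon et al. (2023) is at least $k$.

**Theorem 4.2 (Deficit of Algorithm 1).** *There is a universal constant $c$ such that, for all $T\ge4$, $P_X$, $\eta$ and $h\in\mathcal H$,*

$$\mathbb E\,D(g,h)\le c\,\frac{\Phi(T)}T .$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D(g,h)\le c\,\frac{\Phi(T)}T+4\sqrt{\frac{\ln(2/\delta)}T}.$$

*Proof sketch.* The pilot treats $B$ and $C$ symmetrically, so the correction is unbiased. What remains is the optimal value of Step 3. By duality it equals

$$\max_{f\in\mathcal K}\ \big[L_B(p,f)-L_C(p,f)-L_B(y,f)\big].$$

Slacks on two random blocks agree up to a factor $3/2$ and an additive term of expectation $O(\Phi(T))$, uniformly in $f$. Up to that term, $L_B(p,f)-L_C(p,f)$ is at most a small fraction of the pilot's slack. By Step 2, the teacher's slack $L_B(y,f)$ absorbs this fraction. The tail bound follows from a forward and a reverse martingale. Appendices A.1 and A.2 give the full proof.

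**Theorem 4.3 (Lower Bounds).** *Let $T\ge1$.*

*(a) $R_{\rm rand}(T)\ge\Gamma(T)/(16T)$.*

*(b) $R_{\rm act}(T)\ge\gamma_{2T}/4$.*

*(c) Let $0<\varepsilon\le1/8$. If a distiller of either type has $D(g,h)\le\varepsilon$ with probability at least $1-\delta$ on every instance, then $T\ge\ln(1/(4\delta))/(64\varepsilon^2)$.*

The proof is in Appendix A.3. Together, the theorems determine the rate for each class: for $T\geq 4$,

$$\frac{\Gamma(T)}{16T}\ \le\ R_{\rm rand}(T)\ \le\ c\,\frac{\Gamma(T)}{T}\ln^3(eT).$$

When $\gamma_k$ is of order $k^{-\alpha}$ with $\alpha<1$, the logarithms disappear.

**Corollary 4.4 (VC Classes and Halfspaces).** *Let $d\ge2$, and let $\varepsilon,\delta\in(0,1/8]$.*

*(a) Suppose $\mathcal H\setminus\{\pm\mathbf 1\}$ has VC dimension at most $d$. Then $R_{\rm rand}(T)=O(\sqrt d\,T^{-1/2-1/(2d)})$. Algorithm 1 has deficit at most $\varepsilon$ with probability at least $1-\delta$ from*

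$$O\Big(\frac d{\varepsilon^{2d/(d+1)}}+\frac{\ln(1/\delta)}{\varepsilon^2}\Big)$$

*queries. For $\varepsilon\le d^{-(d+1)/2}$, the optimal number of queries is $\Theta(\varepsilon^{-2}\ln(1/\delta))$. All implied constants are universal.*

*(b) For halfspaces in $\mathbb R^d$, both $R_{\rm rand}(T)$ and $R_{\rm act}(T)$ are $\Theta_d(T^{-1/2-1/(2d)})$.*

The proof is in Appendix A.4. For example, if the judge is a halfplane in two known features, expected deficit $\varepsilon$ costs $\Theta(\varepsilon^{-4/3})$ queries.

## 5 Active versus Random Queries

Write $x\preceq x'$ if $h(x)\le h(x')$ for every $h\in\mathcal H$. The *width* $w$ of $\mathcal H$ is the supremum of the sizes of sets of pairwise incomparable snippets. Increasing thresholds of one score, the classifiers analyzed by Zhang et al. (2024), have width 1.

For finite width we use the random-probes-with-elimination algorithm of Tao (2025), run on a stream. It treats every answer as correct.

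> **Algorithm 2: Stream-Based Elimination**
>
> **Initialize:** $U\leftarrow\mathcal X$ and $g\leftarrow0$.
>
> For each stream snippet $z$ that lies in $U$:
>
> 1. Query its label $y$.
> 2. Let $F=\{x\in U:x\succeq z\}$ if $y=+1$, and $F=\{x\in U:x\preceq z\}$ otherwise.
> 3. Set $g=y$ on $F$, and remove $F$ from $U$.
>
> **Return:** $g$.

**Theorem 5.1 (When Active Queries Help).** *Let $\mathcal H$ be infinite.*

*(a) If $w<\infty$, then for all $T\ge1$,*

$$2^{-T-2}\le R_{\rm act}(T)\le e^{-T/(4w)},\qquad \frac1{16T}\le R_{\rm rand}(T)\le\frac{4w}T .$$

*(b) If $w=\infty$, then $R_{\rm act}(T)\ge1/(16T+4)$ for all $T\ge1$. If $R_{\rm act}(T)=O(T^{-\alpha})$ with $0<\alpha<1$, then $R_{\rm rand}(T)=O(T^{-\alpha})$. If $R_{\rm act}(T)=O(1/T)$, then $R_{\rm rand}(T)=O(\ln^3(eT)/T)$.*

*Proof sketch.* In (a), the errors that two comparable snippets pass to each other have a nonpositive expected effect for every monotone judge. In (b), Ramsey's theorem turns a large antichain into $k$ snippets shattered with margin $1/(2k+1)$. Any active rate bounds $\gamma_k$ through Theorem 4.3(b), and Theorem 4.2 converts that bound into a rate for random queries. Appendix A.5 gives the full proof.

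| Judges | Random queries | Active queries |
|---|---|---|
| Increasing thresholds on $\mathbb R$ | $\Theta(1/T)$ | $e^{-\Theta(T)}$ |
| Thresholds in either direction | $\tilde\Theta(1/T)$ | $\tilde\Theta(1/T)$ |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $\Theta_d(T^{-1/2-1/(2d)})$ | $\Theta_d(T^{-1/2-1/(2d)})$ |

*Table 1: Minimax expected deficit. In the second row $w=\infty$, and the alternating sign pattern shows that $\gamma_k\le2/k$.*

## 6 Related Work

**Learning with Corrupted Labels.** Our setting is learning with agnostic noise, with error measured against the clean target. At noise rate $\nu$, deterministic hypotheses cannot beat error $2\nu$ in general (Bshouty et al., 2002). The closest work is Blanc (2026), who attains $\nu+\varepsilon$ with randomized hypotheses and relates the task to multiaccuracy (Kim et al., 2019). His Theorems 4 and 3 give the two bounds quoted in the introduction. They hold against stronger adversaries, who see the sample, and the distribution-free learner is oracle-efficient. For agnostic noise, Corollary 4.4 improves both sample bounds under the same high-probability criterion. Like his learners, ours uses minimax duality over votes.

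**Discrepancy and Margins.** Alon et al. (2023) introduced the $\gamma$-VC dimension to measure the expressive power of boosting. They bounded it through discrepancy and determined its order for halfspaces. It is studied further by da Cunha et al. (2026). Our Lemma A.4 is the argument of Alon et al. combined with the chaining of Matoušek (1995), and we include it only to track the dependence on $d$.

**Leave-One-Out Methods.** Our use of leave-one-out prediction follows Haussler et al. (1994). The averaging over prefixes, with its two martingales, is due to Aden-Ali et al. (2023). Lemma A.1 is the disambiguation argument of Alon et al. (2021). The exponential-moment step in Lemma A.2 is an offset bound in the style of Liang et al. (2015). The correction step uses the classical difference estimator, as in prediction-powered inference (Angelopoulos et al., 2023). The new ingredient is the choice of a pilot that makes the corrected estimates nearly attainable by a bounded student.

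**Active Learning.** With a noiseless teacher from the class, exponential savings are characterized by the star number (Hanneke and Yang, 2015). Thresholds in either direction have finite star number, so Table 1 shows that the criterion here is different. Tao (2025) proves that elimination finds a monotone classifier with at most twice the optimal error in expectation, using $O(w\log(1+n/w))$ expected probes on $n$ points. The upper bounds in Theorem 5.1(a) adapt that result. Our contribution to the dichotomy is the converse in part (b).

## 7 Conclusion, Limitations and Future Work

The cost of matching an arbitrary teacher before an unseen judge is set by the shattering margins of the judge class. For every VC class, the expected deficit falls polynomially faster than $T^{-1/2}$. For infinite classes, active queries improve the exponent only when the width is finite.

The general characterization leaves a factor $\ln^3(eT)$ open, and the lower bounds use the constant filters. The student is randomized, and the judge must be fixed before training. Rates below $T^{-1/2}$ concern the expectation, as Theorem 4.3(c) shows they must. Algorithm 1 is a statistical construction, and we do not know whether its pilot can be computed with polynomially many calls to an empirical risk minimizer.

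## A Analysis Proofs

### A.1 Comparing Slacks on Random Blocks

A set $\mathcal P\subseteq\{0,1,*\}^n$ *shatters* $I\subseteq[n]$ if every pattern in $\{0,1\}^I$ is the restriction of a member of $\mathcal P$.

**Lemma A.1 (after Alon et al., 2021).** *Suppose $\mathcal P$ is nonempty and shatters no set of more than $v$ elements, where $1\le v\le n$. Then there is a family $\mathcal E$ of subsets of $[n]$, with $\ln|\mathcal E|\le2v\ln^2(en/v)$, such that every $\pi\in\mathcal P$ has some $E\in\mathcal E$ satisfying*

$$\{i:\pi_i=1\}\subseteq E\subseteq\{i:\pi_i\ne0\}.$$

*Proof.* For $\mathcal Q\subseteq\mathcal P$, let $\sigma(\mathcal Q)$ count the sets it shatters. It is at least 1 if $\mathcal Q$ is nonempty, and $\sigma(\mathcal P)\le(en/v)^v$.

Fix a coordinate $i$, and let $\mathcal Q_b$ consist of the members of $\mathcal Q$ with value $b$ there. A set shattered by $\mathcal Q_0$ or $\mathcal Q_1$ omits $i$. If both shatter $I$, then $\mathcal Q$ shatters $I\cup\{i\}$. Hence $\sigma(\mathcal Q)\ge\sigma(\mathcal Q_0)+\sigma(\mathcal Q_1)$.

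Given $\pi$, start with $\mathcal Q=\mathcal P$ and scan $i=1,\dots,n$. Let $b\in\{0,1\}$ maximize $\sigma(\mathcal Q_b)$, with ties going to 0. If $\pi_i=1-b$, write $1-b$ and replace $\mathcal Q$ by $\mathcal Q_{1-b}$. Otherwise write $b$ and keep $\mathcal Q$. The written string is the indicator of a valid set $E$, and it is determined by the positions of the replacements.

The vector $\pi$ stays in $\mathcal Q$, and each replacement at least halves $\sigma(\mathcal Q)$. So there are at most $u=\min\{n,\,v\log_2(en/v)\}$ replacements. Since $u\ge v$, the number of possible strings is at most $(en/u)^u\le(en/v)^u$. ∎

Define

$$W(S,S';a)=\max_{f\in\mathcal K}\big[L_S(a,f)-\tfrac32L_{S'}(a,f)\big].$$

**Lemma A.2.** *Fix $n=2m$ snippets, values $a\in[-1,1]^n$, and a partition of $[n]$ into pairs. Independently for each pair, put a uniformly random member in $S$ and the other in $S'$. Then $\mathbb E\,W(S,S';a)\le c_1\Phi(n)$, where $c_1$ is universal.*

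*Proof.* Write $f_i=f(x_i)$. We have $|f_i|-a_if_i=(1-a_i)f_i^++(1+a_i)f_i^-$. We treat the positive parts, with weights $\omega_i=1-a_i\in[0,2]$. The negative parts follow by replacing $(\mathcal H,a)$ with $(-\mathcal H,-a)$, which leaves every $\gamma_k$ unchanged.

*Step 1: level sets.* Let $r=8/7$, so that $r^3\le3/2$. For $j\ge0$, put $\tau_j=r^{-j}$ and $\Delta_j=\tau_j-\tau_{j+1}$. Encode each $f\in\mathcal K$ by the vector that is $1$ where $f_i\ge\tau_j$, is $0$ where $f_i\le\tau_{j+1}$, and is $*$ elsewhere.

Suppose these vectors shatter $k\geq 1$ indices. Let $\theta=(\tau_j+\tau_{j+1})/2$. The functions $(f-\theta)/(1+\theta)$ lie in $\mathcal K$, because $-\mathbf 1\in\mathcal H$. They realize every sign pattern on those indices with margin at least $\Delta_j/4$. Therefore

$$k\le v_j:=\max\{l\le n:\gamma_l\ge\Delta_j/4\}.$$

Here $v_j\ge1$, since $\gamma_1=1$. Let $\mathcal E_j$ be the family given by Lemma A.1, and let $E_j(f)\in\mathcal E_j$ be the set assigned to $f$.

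*Step 2: approximation.* Put $\tilde f_i=\sum_{j\ge0}\Delta_j\mathbf 1\{i\in E_j(f)\}$. If $f_i\le0$, then $\tilde f_i=0$. If $\tau_{J+1}<f_i\le\tau_J$, then $i\in E_j(f)$ for all $j>J$ and for no $j<J$, so $\tau_{J+1}\le\tilde f_i\le\tau_J$. In both cases $f_i^+/r\le\tilde f_i\le rf_i^+$.

Set $Z_E=\sum_{i\in S\cap E}\omega_i-r\sum_{i\in S'\cap E}\omega_i$. For every $f\in\mathcal K$,

$$\sum_{S}\omega_if_i^+-\tfrac32\sum_{S'}\omega_if_i^+\ \le\ r\Big(\sum_S\omega_i\tilde f_i-r\sum_{S'}\omega_i\tilde f_i\Big)\ \le\ r\sum_{j\ge0}\Delta_j\max_{E\in\mathcal E_j}Z_E. \tag{1}$$

*Step 3: one level.* For fixed $E$, each pair contributes either $u-ru'$ or $u'-ru$ to $Z_E$, with equal probability, for some $u,u'\in[0,2]$. Using $\cosh z\le e^{z^2/2}$, the moment generating function of this contribution at $\lambda$ is at most

$$\exp\Big(-\frac{\lambda(r-1)}2(u+u')+\frac{\lambda^2(r+1)^2}8(u-u')^2\Big).$$

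Since $(u-u')^2\le2(u+u')$, this is at most 1 for $\lambda=2(r-1)/(r+1)^2$. By independence, $\mathbb Ee^{\lambda Z_E}\le1$. Jensen's inequality then gives

$$\mathbb E\max_{E\in\mathcal E_j}Z_E\le\frac{\ln|\mathcal E_j|}\lambda\le\frac2\lambda\sum_{k\le v_j}\ln^2\frac{en}k .$$

*Step 4: summation.* The condition $k\le v_j$ implies $\Delta_j\le4\gamma_k$. The $\Delta_j$ form a geometric sequence with ratio $7/8$, so those satisfying this inequality sum to at most $32\gamma_k$. The right side of (1) thus has expectation at most $(64r/\lambda)\Phi(n)$. Adding the negative parts proves the lemma with $c_1=128r/\lambda$. ∎

### A.2 Proof of Theorem 4.2

**Lemma A.3 (Leave-One-Out Deficit).** *Fix $t\ge3$ labeled snippets and $h\in\mathcal H$, and let $m=\lfloor t/3\rfloor$. Let $g_t^{-i}$ be the function $g_t$ trained on all of them except the $i$-th. Then*

$$\frac1{2t}\sum_{i=1}^t\big(y_i-g_t^{-i}(x_i)\big)h(x_i)\le c_1\frac{\Phi(2m)}m .$$

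*Proof.* Draw disjoint $m$-subsets $A,B,C$ of $[t]$ uniformly, and then draw $i$ uniformly from $C$. The index $i$ is uniform on $[t]$. Given $i$, the blocks are distributed as in Step 1 with $i$ as the test index. The vectors $p$ and $q$ depend on the blocks but not on $i$. So the left side equals

$$\frac1{2m}\,\mathbb E\sum_{i\in C}(y_i-q_i)h(x_i).$$

Let $V$ be the optimal value in Step 3. Since $h\in\mathcal K$,

$$\sum_C(y_i-q_i)h(x_i)\le\Big[\sum_C(y_i-p_i)h(x_i)-\sum_B(y_i-p_i)h(x_i)\Big]+V.$$

The pilot depends on the blocks only through $A$ and $B\cup C$. Exchanging $B$ and $C$ shows that the bracket has mean zero. It remains to prove $\mathbb EV\le2c_1\Phi(2m)$.

The objective in Step 3 is affine in each of $q$ and $f$. By the minimax theorem,

$$V=\max_f\Big[\sum_B(y_i-p_i)f_i+\sum_C\big(p_if_i-|f_i|\big)\Big]=\max_f\big[L_B(p,f)-L_B(y,f)-L_C(p,f)\big].$$

The true labels on $B\cup C$ are a feasible choice in Step 2. Hence, for every $f\in\mathcal K$,

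$$\begin{aligned}L_B(p,f)+L_C(p,f)&\le3L_A(y,f)+W(B,A;y)+W(C,A;y)\\&\le\tfrac92L_B(y,f)+3W(A,B;y)+W(B,A;y)+W(C,A;y).\end{aligned}$$

We also have the identity

$$L_B(p,f)-L_C(p,f)=\tfrac45\big[L_B(p,f)-\tfrac32L_C(p,f)\big]+\tfrac15\big[L_B(p,f)+L_C(p,f)\big].$$

Substitute both into the formula for $V$. The nonnegative term $L_B(y,f)$ receives the coefficient $\frac9{10}-1<0$ and can be dropped. This leaves

$$V\le\tfrac45W(B,C;p)+\tfrac35W(A,B;y)+\tfrac15W(B,A;y)+\tfrac15W(C,A;y).$$

For each of the four terms, match its two blocks by a uniformly random bijection. Condition on the third block and on the unordered matched pairs. The pairs are then split by independent fair coins. The value vector is fixed under this conditioning: $y$ is deterministic, and in the first term $p$ is determined by $A$ and $B\cup C$. Lemma A.2 applies to each term and gives $\mathbb EV\le\frac95c_1\Phi(2m)$. ∎

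*Proof of Theorem 4.2.* Let $Z_t=(X_t,Y_t)$ be the i.i.d. examples. For the $M=\lceil T/2\rceil$ integers $t\in(T/2,T]$, put

$$\xi_t=\tfrac12\big(Y_t-g_t(X_t)\big)h(X_t)\in[-1,1].$$

Then $\mathbb E[\xi_t\mid Z_1,\dots,Z_{t-1}]=D(g_t,h)$. By linearity, $D(g,h)$ is the average of the $D(g_t,h)$.

Let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_T$. These $\sigma$-fields increase as $t$ decreases. Since $g_t$ is symmetric in its training examples, $\xi_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[\xi_t\mid\mathcal G_t]$ is the average in Lemma A.3. There $m\ge t/5\ge T/10$ and $2m\le T$, so

$$\mathbb E[\xi_t\mid\mathcal G_t]\le10c_1\Phi(T)/T .$$

Taking expectations proves the first claim with $c=10c_1$.

The sum $\sum_t(D(g_t,h)-\xi_t)$ is a martingale in increasing $t$. The sum $\sum_t(\xi_t-\mathbb E[\xi_t\mid\mathcal G_t])$ is a martingale in decreasing $t$. Each increment lies conditionally in an interval of length 2. By the Azuma–Hoeffding inequality, each sum exceeds $\sqrt{2M\ln(2/\delta)}$ with probability at most $\delta/2$. Adding the two sums and dividing by $M\ge T/2$ proves the second claim. ∎

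### A.3 Proof of Theorem 4.3

Suppose $\gamma=\gamma_k>0$, and let $x_1,\dots,x_k$ attain it. These snippets are distinct. The restriction of $\mathcal K$ to them contains the cube $[-\gamma,\gamma]^k$. Indeed, for any $\mu\in\mathbb R^k$, the vote realizing the signs of $\mu$ has $\langle\mu,f\rangle\ge\gamma\|\mu\|_1$. So no hyperplane strictly separates a point of the cube from the restriction.

Let $P_X$ be supported on these snippets. Draw $s\in\{\pm1\}^k$ uniformly, and let the teacher always answer $s_i$ at $x_i$. Choose $f_s\in\mathcal K$ with $f_s(x_i)=\gamma s_i$ for all $i$. Then

$$D(g,f_s)=\frac\gamma2\sum_iP_X(x_i)\big(1-s_ig(x_i)\big).$$

Every summand is nonnegative. Given the distiller's observations and coins, the signs at unqueried snippets are still uniform. Therefore

$$\mathbb E\,D(g,f_s)\ge\frac\gamma2\,\mathbb E\big[P_X(\text{unqueried snippets})\big]. \tag{2}$$

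Each $f_s$ is a mixture of judges. So some fixed $s$ and $h\in\mathcal H$ have expected deficit at least the right side of (2).

**Part (b).** Take $k=2T$ and $P_X$ uniform. At least half of the mass is unqueried, so (2) is at least $\gamma_{2T}/4$. If $\gamma_{2T}=0$, the claim follows from $D(g,\mathbf 1)+D(g,-\mathbf 1)=0$.

**Part (a).** For $2\le k\le T$ with $\gamma_k>0$, give mass $1/(2T)$ to each of $x_1,\dots,x_{k-1}$, and the rest to $x_k$. Each of the first $k-1$ snippets is missed with probability at least $1/2$. Thus (2) is at least $\gamma_k(k-1)/(8T)\ge k\gamma_k/(16T)$.

For $k=1$, take $h\in\mathcal H$ and snippets $x,x'$ with $h(x)=1$ and $h(x')=-1$. Give $x'$ mass $1/(2T)$ and $x$ the rest. Let teacher and judge both equal a uniformly random member of $\{h,\mathbf 1\}$. With probability at least $1/2$, the sample misses $x'$ and reveals nothing about this choice. The expected deficit is therefore at least $1/(8T)$.

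**Part (c).** Let $P_X$ be a point mass at $x$, and let $\mathbb EY=\pm4\varepsilon$. In the positive case, deficit at most $\varepsilon$ for the judge $\mathbf 1$ forces $g(x)>0$. In the negative case, the judge $-\mathbf 1$ forces $g(x)<0$. So the sign of $g(x)$ is a test with both error probabilities at most $\delta$.

One query has Kullback–Leibler divergence $4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-64T\varepsilon^2}$. ∎

### A.4 Proof of Corollary 4.4

We use three published results.

- **Haussler (1995).** For $0<\rho\le1$, a set of sign vectors of VC dimension at most $d$ contains a $\rho$-cover in normalized Hamming distance of size at most $e(d+1)(2e/\rho)^d$.
- **Lovett and Meka (2015).** Let $v_1,\dots,v_N\in\mathbb R^k$ and $\lambda_1,\dots,\lambda_N\ge0$, with $\sum_je^{-\lambda_j^2/16}\le k/16$. Then some $\chi\in[-1,1]^k$ has $|\langle\chi,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and $|\chi_i|\ge1/2$ for at least $k/2$ indices.
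- **Alon et al. (2023).** The $\gamma$-VC dimension of halfspaces in $\mathbb R^d$ is $\Theta_d(\gamma^{-2d/(d+1)})$. Equivalently, $\gamma_k=\Theta_d(k^{-1/2-1/(2d)})$.

**Lemma A.4.** *If $\mathcal H\setminus\{\pm\mathbf 1\}$ has VC dimension at most $d$, where $d\geq1$, then $\gamma_k=O(\sqrt d\,k^{-1/2-1/(2d)})$ with a universal constant.*

*Proof.* We may assume $k\ge32$. Restrict $\mathcal H$ to $k$ snippets attaining $\gamma_k$. For each integer $j\ge-5$, the restriction contains a $2^{-j}$-cover $N_j$ with $|N_j|\le2^{(j+5)d}$. For $j\le0$ one vector suffices. For $j>0$, use Haussler's bound and add the two constants.

Let $J\ge-5$ be the largest integer with $2^{(J+5)d}\le k/32$. Maximality gives $2^{-J}\le2^{11}k^{-1/d}$. Choose $J'>J$ with $2^{-J'}<1/k$, so that $N_{J'}$ is the whole restriction.

For $J<j\le J'$, call the difference between a member of $N_j$ and a fixed nearest member of $N_{j-1}$ a *link* of level $j$. There are at most $|N_j|$ such links, each of norm at most $2\sqrt{k2^{1-j}}$. Every $h$ is a member of $N_J$ plus one link of each level.

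Apply the Lovett–Meka theorem with parameter $0$ for the members of $N_J$, and $4\sqrt{2dl}$ for the links of level $J+l$. Its condition holds because

$$\frac k{32}\sum_{l\ge0}(2e^{-2})^{dl}\le\frac k{16}.$$

The resulting $\chi$ has $\|\chi\|_1\ge k/4$, and for all $h\in\mathcal H$,

$$|\langle\chi,h\rangle|\le\sum_{l\ge1}8\sqrt{2dl}\,\sqrt{k2^{1-J-l}}=O\big(\sqrt d\,k^{1/2-1/(2d)}\big).$$

The vote $f$ realizing the signs of $\chi$ satisfies $\gamma_k\|\chi\|_1\le\langle\chi,f\rangle\le\max_h\langle\chi,h\rangle$. The lemma follows. ∎

For $0<\alpha<1$, comparison with an integral gives

$$\frac1T\sum_{k\le T}k^{-\alpha}\ln^2\frac{eT}k\le T^{-\alpha}\int_0^1u^{-\alpha}\ln^2\frac eu\,du. \tag{3}$$

The integral is finite, and it is bounded by a universal constant when $\alpha=\frac12+\frac1{2d}\le\frac34$.

The upper bounds in (a) follow from Lemma A.4, inequality (3) and Theorem 4.2. If $\varepsilon\le d^{-(d+1)/2}$, then $d\varepsilon^{-2d/(d+1)}\le\varepsilon^{-2}$, and Theorem 4.3(c) gives the matching lower bound. Part (b) follows from the halfspace estimate, using (3) and Theorem 4.2 for the upper bound and Theorem 4.3(b) for the lower bound. ∎

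### A.5 Proof of Theorem 5.1

**Upper bounds in (a).** Write $P=P_X$ and run Algorithm 2. A snippet $x$ contributes $-P(x)(1-\eta(x))h(x)$ to the deficit if it is assigned $+1$. It contributes $P(x)\eta(x)h(x)$ if it is assigned $-1$. Given $U$, the expected contribution of the assignments made at the next stream item is

$$\sum_{z,x\in U}P(z)P(x)h(x)\Big[\mathbf 1\{x\preceq z\}(1-\eta(z))\eta(x)-\mathbf 1\{z\preceq x\}\eta(z)(1-\eta(x))\Big].$$

Exchanging the names $x$ and $z$ in the first term turns this into

$$\sum_{z,x\in U:\ z\preceq x}P(z)P(x)\,\eta(z)(1-\eta(x))\,\big(h(z)-h(x)\big)\le0 .$$

Conditioning on the item lying in $U$ only divides this quantity by $P(U)$. Unassigned snippets contribute at most $P(U)$. Hence $\mathbb ED(g,h)\le\mathbb EP(U)$ after any fixed number of stream items or of queries. We stop early if $P(U)=0$.

By Dilworth's theorem, the support of $P$ within $U$ splits into at most $w$ chains, with equivalent snippets kept together. Lay out a chain of mass $\mu$ in increasing order along $[0,\mu]$, giving each snippet an interval of length equal to its mass. A query at position $\tau$ removes mass at least $\min(\tau,\mu-\tau)$, whatever the answer. One stream item therefore removes expected mass at least

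$$\sum_{\text{chains}}\frac{\mu^2}4\ge\frac{P(U)^2}{4w}.$$

An active distiller draws each query from $P(\cdot\mid U)$. It removes expected mass at least $P(U)/(4w)$ per query, so $\mathbb EP(U)\le e^{-T/(4w)}$ after $T$ queries.

For a random distiller, let $a_t=\mathbb EP(U)$ after $t$ items. Jensen's inequality gives $a_{t+1}\le a_t-a_t^2/(4w)$. Thus $1/a_{t+1}\ge1/a_t+1/(4w)$ as long as $a_{t+1}>0$, and so $a_T\le4w/T$.

**Lower bounds in (a).** The bound for random queries is Theorem 4.3(a).

Since $\mathcal H$ is infinite, there are infinitely many inequivalent snippets. By finite width and Dilworth's theorem, there is a strict chain of length $k=2^{T+1}$. Some judge separates each consecutive pair, so $\mathcal H$ realizes $k$ distinct thresholds on the chain. Let $P$ be uniform on the chain, and let teacher and judge both equal a uniformly random one of these thresholds. The deficit is then the student's error.

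Fix all coins of the distiller and of the student. At most $2^T$ labelings of the chain can result. So at least half of the thresholds incur error at least $1/k$, which gives $R_{\rm act}(T)\ge2^{-T-2}$.

**Part (b).** We first show that $\gamma_k\ge1/(2k+1)$ for every $k$.

Take a sufficiently long sequence of pairwise incomparable snippets $u_i$. For $i<j$, incomparability gives $h_{ij}\in\mathcal H$ and $h'_{ij}\in-\mathcal H$, each equal to $+1$ at $u_i$ and $-1$ at $u_j$. Color each triple $i<j<l$ by

$$\big(h_{jl}(u_i),\,h_{il}(u_j),\,h_{ij}(u_l)\big)$$

together with the same three values for $h'$. Ramsey's theorem gives a monochromatic subsequence, which we renumber $u_0,\dots,u_{2k}$. On it there are signs $a,b,c$ such that every $h_{ij}$ equals $a$ before $i$, equals $b$ strictly between $i$ and $j$, and equals $c$ after $j$.

Put $x_i=u_{2i-1}$ for $i\in[k]$. Describe a function on these snippets by its values to the left of $x_i$, at $x_i$, and to the right of $x_i$. For every $i$, the functions $h_{2i-1,2i}$, $h_{2i-2,2i-1}$, $h_{2i-1,2k}$ and $h_{0,2i-1}$ have the patterns

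$$(a,+,c),\qquad(a,-,c),\qquad(a,+,b),\qquad(b,-,c).$$

If $a=c$, one of the first two is $(-,+,-)$ or $(+,-,+)$. If $(a,c)=(-,+)$, one of the last two is. In the remaining case, the first two are $(+,+,-)$ and $(+,-,-)$. The same reasoning applies to $h'$ and $-\mathcal H$. Hence one of the following holds for all $i$ simultaneously, where $e_i$ is the $i$-th unit vector.

1. $\mathcal H$ has the pattern $(-,+,-)$. Averaging it with $\mathbf 1$ gives $e_i$.
2. $\mathcal H$ has the pattern $(+,-,+)$. Averaging it with $-\mathbf 1$ gives $-e_i$.
3. $\mathcal H$ has both $(+,+,-)$ and $(-,+,+)$. Their average is $e_i$.

So the restriction of $\mathcal K$ contains all the $e_i$ or all the $-e_i$. Every sign vector $s$ can be written as

$$s=-\mathbf 1+2\sum_{i:s_i=1}e_i=\mathbf 1+2\sum_{i:s_i=-1}(-e_i).$$

The weights in each representation total at most $2k+1$, and $0\in\mathcal K$. Therefore $s/(2k+1)$ lies in the restriction of $\mathcal K$, as claimed. Theorem 4.3(b) now gives $R_{\rm act}(T)\ge1/(16T+4)$.

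Finally, Theorem 4.3(b) gives $\gamma_k\le4R_{\rm act}(\lfloor k/2\rfloor)$ for $k\ge2$. So $R_{\rm act}(T)=O(T^{-\alpha})$ implies $\gamma_k=O(k^{-\alpha})$. For $\alpha<1$, Theorem 4.2 and (3) give $R_{\rm rand}(T)=O(T^{-\alpha})$. For $\alpha=1$, we have $\Gamma(T)=O(1)$, and Theorem 4.2 gives $R_{\rm rand}(T)=O(\ln^3(eT)/T)$. ∎
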